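# Bounded linear regularity, the standard constraint qualification, and the exact growth of error bound constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many closed convex sets in $\mathbb R^n$ that satisfy the standard constraint qualification are boundedly linearly regular. By an estimate of Bauschke, Borwein and Li, the best constant $\kappa(\rho)$ on a ball of radius $\rho$ is $O(\rho)$. Under the same hypothesis, the possible growth rates of $\kappa$ are determined exactly. Let $k$ be the smaller of $n-1$ and the dimension of the intersection. If $k\le1$, then $\kappa$ is bounded. If $k\ge2$, then
$$\int_1^\infty\Big(\frac{\kappa(\rho)}{\rho}\Big)^{k/2}\frac{d\rho}{\rho}<+\infty;$$
in particular, $\kappa(\rho)=o(\rho)$. Conversely, for $k\ge2$, every nondecreasing left-continuous function from $[1,+\infty[$ to itself that passes this test is, up to constant factors, the best constant for some pair of sets with the prescribed dimensions. Sharp tests of the same kind are proved for convex inequalities with a Slater point and, without any constraint qualification, for neighborhoods of intersecting convex sets.

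**Key words.** bounded linear regularity – constraint qualification – convex inequalities – error bound – linear regularity – nested convex bodies – Slater point – strong CHIP

## 1. Introduction

### Three related topics

The question studied here draws on three lines of work.

**Regularity under a constraint qualification** Bauschke, Borwein and Li [3, Theorem 7 and Corollary 5] proved that the standard constraint qualification implies **bounded linear regularity**. Their constant grows linearly with the distance from a fixed feasible point. Linear growth also appears in Robinson's earlier error bound [12] and in the estimates of Beck and Teboulle [4]. We know of no better bound for arbitrary closed convex sets under this qualification. (For recent explicit radial bounds in semidefinite programming, see [11].)

**Global error bounds** For polyhedra, the constant does not depend on the radius; this is **Hoffman's theorem** [9]. Other sets need additional hypotheses, such as bounded intersection, an asymptotic constraint qualification, or a condition on recession directions; see [1], [10] and [14]. A characterization of the global bound is given in [2]. These results say when the constant stays bounded. Our concern is how fast it can grow when it does not.

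**Nested convex bodies** The Hausdorff distances between consecutive members of a decreasing sequence of planar convex bodies **need not be summable**. Bolte, Daniilidis, Ley and Mazet [5] used this to construct a convex function that violates the Kurdyka–Łojasiewicz inequality.

We shall see that the growth of the regularity constant is governed by nested bodies, namely the rescaled sections of the intersection. This leads to a complete description of the possible growth rates.

### Notation

In what follows, $X$ is a Euclidean space of dimension $n\ge1$, with closed unit ball $B_X$, and $B(z;\rho):=z+\rho B_X$. Convex analysis terminology is that of [13]. We write $d(\cdot,S)$ for the distance to $S$, $P_S$ for the projection onto a closed convex set $S$, and $f^+:=\max\{f,0\}$. For a convex set $S$, closed or not, the normal cone at $c\in S$ is $N_S(c):=\{y:\langle y,s-c\rangle\le0,\ \forall s\in S\}$.

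For $p\ge1$, $a\ge0$ and a nonnegative measurable function $\varphi$, put
$$[\varphi]_{p,a}:=\Big(\int_a^\infty\Big(\frac{\varphi(\rho)}{\rho}\Big)^p\frac{d\rho}{\rho}\Big)^{1/p}.$$
This quantity obeys the triangle inequality. A *growth function* is a nondecreasing left-continuous map from $[1,+\infty[$ to itself. We write $\varphi\asymp\psi$ if $\varphi/\psi$ lies between two positive constants on $[1,+\infty[$.

### Main definitions and discussion of the results

Let $C_1,\dots,C_m\subseteq X$ be closed and convex, with $C:=\bigcap_iC_i\ne\emptyset$.

**Modulus** For $z\in C$ and $\rho>0$, let $\kappa_z(\rho)$ be the least $\kappa\ge1$ such that
$$d(x,C)\le\kappa\max_i d(x,C_i)\quad\text{whenever }\|x-z\|<\rho,$$
and let $\kappa_z(\rho):=+\infty$ if there is none. The collection is *boundedly linearly regular* if $\kappa_z$ is finite everywhere; then $\kappa_z$ is a growth function. It is *linearly regular* if $\kappa_z$ is bounded.

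**Standard constraint qualification** For some $r\in\{0,\dots,m\}$, the sets $C_{r+1},\dots,C_m$ are polyhedral and there is a point $z\in\bigcap_{i\le r}\operatorname{ri}C_i\cap\bigcap_{i>r}C_i$.

**Data of the qualification** Put $A_i:=\operatorname{aff}C_i$ for $i\le r$, $A_i:=C_i$ for $i>r$, and $A:=\bigcap_iA_i$. We call $(z,\delta,\beta)$ *data* of the qualification if $z$ is as above, $\delta>0$, $\beta\ge1$, and
$$A_i\cap B(z;\delta)\subseteq C_i\quad(i\le r),\qquad d(x,A)\le\beta\max_id(x,A_i)\quad(x\in X).$$
Such a $\beta$ exists by Hoffman's theorem ([9]; see [3, Fact 1]).

**Effective dimension** This is the number $k:=\min\{\dim C,\,n-1\}$.

Under the standard constraint qualification, [3, Theorem 7] provides $\gamma>0$ with
$$d(x,C)\le\gamma\,(\|P_C(x)-z\|+1)\sum_id(x,C_i),\quad\forall x\in X.\tag{1}$$
Thus $\kappa_z(\rho)/\rho$ is bounded for $\rho\ge1$. We keep the hypothesis and prove the following.

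**R1** If $k\ge2$, then $[\kappa_z]_{k/2,\delta}\le3\cdot10^5\,\beta/\delta$. If $k\le1$, then the collection is linearly regular.

**R2** For $k\ge2$, this is the only restriction on growth. A growth function $\varphi$ is comparable to the modulus of a qualified collection with prescribed $n$ and $\dim C$ if and only if $[\varphi]_{k/2,1}<+\infty$.

So the linear rate in (1) is never attained, although no smaller power of $\rho$ works in general when $k\ge2$. The exact answer depends on the dimension: the rate $\rho/(1+\ln\rho)$ occurs in $\mathbb R^4$ but not in $\mathbb R^3$. The numerical factor in R1 has not been optimized, but it is independent of $n$, $m$ and the sets.

The method has two further consequences.

**A1** For constrained convex inequalities with a Slater point and $\dim C\ge2$, the same test holds, and is exact, with exponent $(\dim C)/2$.

**A2** For arbitrary intersecting closed convex sets and $n\ge2$, the regularity constant of their $\delta$-neighborhoods on a unit ball centered in $C$ is $o(1/\delta)$ as $\delta\downarrow0$. It satisfies a sharp test with exponent $n/2$.

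### Organization of the paper

Section 2 estimates how fast the supporting hyperplanes of a convex set can move away from the origin. Section 3 deduces Result R1. Section 4 contains the construction behind Result R2, and Section 5 treats A1 and A2.

## 2. Supporting hyperplanes of an unbounded convex set

### Two volume estimates

**Fact 1.** *The unit sphere of a Euclidean space of dimension $\nu\ge1$ contains a set $E$ of at most $3^\nu$ points such that every $x$ satisfies $\langle e,x\rangle\ge\|x\|/2$ for some $e\in E$.*

*Proof.* Take a maximal set of unit vectors with mutual distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in the ball of radius $3/2$. By maximality, each unit vector is within distance $1$ of the set. □

**Proposition 1.** *Suppose $Y$ is a Euclidean space of dimension $\nu\ge1$. Suppose further $w_j,u_j\in B_Y$ and $\varepsilon_j\in\,]0,1]$, for $1\le j\le N$, satisfy*
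$$\langle u_j,w_j-w_l\rangle\ge\varepsilon_j\quad\text{whenever }j<l.$$
*Then $\sum_j\varepsilon_j^{(\nu+1)/2}\le2^{\nu+1}$.*

*Proof.* For $j<N$, the vector $u_j$ is nonzero, and normalizing it preserves the hypothesis. The vector $u_N$ is unrestricted. So we may assume that every $u_j$ is a unit vector. Consider the caps
$$\Gamma_j:=w_j+\{v\in B_Y:\langle u_j,v\rangle>1-\varepsilon_j\}\subseteq2B_Y.$$
If $j<l$ and $x\in w_l+B_Y$, then $\langle u_j,x-w_j\rangle\le1-\varepsilon_j$. Hence the caps are pairwise disjoint.

Let $a>0$ and $b\perp u_j$ with $a^2+\|b\|^2\le1$, and put $v:=(1-\varepsilon_j+\varepsilon_ja)u_j+\sqrt{\varepsilon_j}\,b$. By convexity of the square,
$$\|v\|^2\le1-\varepsilon_j+\varepsilon_ja^2+\varepsilon_j\|b\|^2\le1.$$
Thus $\Gamma_j$ contains a half-ellipsoid of volume $\frac12\varepsilon_j^{(\nu+1)/2}\operatorname{vol}B_Y$. These volumes add up to at most $2^\nu\operatorname{vol}B_Y$. □

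*Remark 1.* Adding a ball to a set and then packing caps is a classical device in the approximation of convex bodies; compare Dudley [7] and Bronshtein and Ivanov [6]. See also Groemer [8] for comparisons between volume and Hausdorff distance.

### The offset function

**Definition 1.** *Suppose $S\subseteq X$ is convex and contains $0$. The* offset function *of $S$ is*
$$g_S(\rho):=\sup\{\langle y,c\rangle:c\in S,\ \|c\|<\rho,\ y\in N_S(c)\cap B_X\},\quad\rho>0.$$

Since $0\in S$, we have $\langle y,c\rangle\ge0$ for every $y\in N_S(c)$. The function $g_S$ is nondecreasing, and $g_S(\rho)\le\rho$. It does not depend on the ambient space, because normals may be projected onto $\operatorname{span}S$.

**Theorem 1.** *Suppose $S\subseteq X$ is convex, $0\in S$, and $\dim S\le k$ for an integer $k$. Then:*

*(i) if $k\le1$, the function $g_S$ is bounded;*

*(ii) if $k\ge2$, we have $[g_S]_{k/2,0}\le864$.*

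*Proof.* (i): The set $S$ is an interval, and $\langle y,c\rangle$ can be nonzero only if $c$ is one of its at most two endpoints.

(ii): We may assume $\dim X=k$. Put $p:=k/2\ge1$. For $j\in\mathbb Z$, let
$$a_j:=\sup\{\langle y,c\rangle/\|c\|:c\in S,\ 2^j\le\|c\|<2^{j+1},\ y\in N_S(c)\cap B_X\},$$
with $a_j:=0$ if there is no such $c$.

*Step 1.* $\sum_ja_j^p\le3\cdot144^p$.

Take finitely many indices $j$ with $a_j>0$. For each, take a pair $(c_j,y_j)$ as in the definition of $a_j$, with $\alpha_j:=\langle y_j,c_j\rangle/\|c_j\|>0$. Using Fact 1, assign to $j$ a vector $e\in E$ with $t_j:=\langle e,c_j\rangle\ge\|c_j\|/2$. Group the indices according to $e$ and to the residue of $j$ modulo $3$. There are at most $3\cdot9^p$ groups.

Fix one group. If $j<l$ belong to it, then $t_l\ge2^{l-1}\ge2^{j+2}>2t_j$. In $Y:=\{e\}^\perp$, define
$$w_j:=\tfrac12(c_j/t_j-e),\qquad u_j:=P_Y(y_j).$$
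Both vectors lie in $B_Y$. For $j<l$, the inequality $\langle y_j,c_l\rangle\le\langle y_j,c_j\rangle$ gives
$$\langle u_j,w_j-w_l\rangle\ge\tfrac12\langle y_j,c_j\rangle\Big(\frac1{t_j}-\frac1{t_l}\Big)\ge\frac{\langle y_j,c_j\rangle}{4t_j}\ge\frac{\alpha_j}4.$$
Proposition 1, with $\nu=k-1$, shows that the sum of $(\alpha_j/4)^p$ over the group is at most $4^p$. Hence $\sum_j\alpha_j^p\le3\cdot144^p$. Taking suprema proves Step 1.

*Step 2.* We have $g_S(\rho)^p\le\sum_{j:\,2^j<\rho}(2^{j+1}a_j)^p$. Therefore
$$[g_S]_{p,0}^p\le\sum_j(2^{j+1}a_j)^p\int_{2^j}^\infty\frac{d\rho}{\rho^{p+1}}=\frac{2^p}{p}\sum_ja_j^p\le864^p.\qquad\square$$

## 3. The modulus under the standard constraint qualification

In this section, $\{C_1,\dots,C_m\}$ satisfies the standard constraint qualification with data $(z,\delta,\beta)$. In the proofs we translate so that $z=0$. For $x\notin C$, we write
$$c:=P_C(x),\qquad y:=\frac{x-c}{\|x-c\|}\in N_C(c),\qquad\tau:=\max_id(x,C_i),\qquad\lambda:=\frac{d(x,C)}\tau.$$
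Note that $\|c-z\|\le\|x-z\|$.

**Fact 2.** *([13, Corollary 23.8.1]) The collection has strong CHIP, that is, $N_C(c)=\sum_iN_{C_i}(c)$ for all $c\in C$.*

### A pointwise estimate

**Proposition 2.** *For every $x\notin C$, we have $\lambda\le\beta+2\beta\langle y,c-z\rangle/\delta$. Consequently,*
$$\kappa_z(\rho)\le\beta+\frac{2\beta}\delta\,g_{C-z}(\rho),\quad\forall\rho>0.$$

*Proof.* Put $x':=P_A(x)$ and $\eta:=2\beta\tau/\delta$. Since $C_i\subseteq A_i$, we have $\|x-x'\|\le\beta\tau$. Hence $d(x',C_i)\le2\beta\tau=\eta\delta$ for all $i$.

If $i\le r$, then $A_i$ is a subspace containing $x'$ and $C_i$. So $x'-P_{C_i}(x')\in A_i\cap\eta\delta B_X\subseteq\eta C_i$, and $x'\in(1+\eta)C_i$. If $i>r$, then $x'\in C_i\subseteq(1+\eta)C_i$. Thus $x'\in(1+\eta)C$, which gives $\langle y,x'\rangle\le(1+\eta)\langle y,c\rangle$. It follows that
$$d(x,C)=\langle y,x-x'\rangle+\langle y,x'-c\rangle\le\beta\tau+\eta\langle y,c\rangle.\qquad\square$$

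*Remark 2.* Shrinking toward a Slater point is Robinson's argument [12]. The quantity $\langle y,c-z\rangle$ also occurs in the proof of [3, Theorem 2], where it is bounded by $\|c-z\|$. Theorem 1 measures what is lost in that step.

### Removing one dimension

If $\dim C=n$, then Proposition 2 and Theorem 1 give the exponent $n/2$, which is not optimal. The improvement comes from strong CHIP: when $\lambda$ is large, the normal cone contains a long segment centered at $y$.

**Proposition 3.** *Suppose $n\ge2$ and $E\subseteq X$ is as in Fact 1. For $e\in E$, let $S_e$ be the orthogonal projection of $C-z$ onto $\{e\}^\perp$. Then*
$$\kappa_z(\rho)\le\max\Big\{8n,\ \beta+\frac{12\beta}\delta\max_{e\in E}g_{S_e}(\rho)\Big\},\quad\forall\rho>0.$$

*Proof.* Fix $x\notin C$ with $\|x\|<\rho$ and $\lambda>8n$. By Fact 2, $y=\sum_iy_i$ with $y_i\in N_{C_i}(c)\subseteq N_C(c)$. Then
$$d(x,C)=\sum_i\langle y_i,x-c\rangle\le\sum_i\langle y_i,x-P_{C_i}(x)\rangle\le\tau\sum_i\|y_i\|.$$
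Thus $\sum_i\|y_i\|>8n$. In an orthonormal basis, the absolute values of some coordinate of the $y_i$ therefore add up to more than $8$. Separating signs, we find an index set $I$ such that $v:=\sum_{i\in I}y_i$ has norm greater than $4$. Both $y+v$ and $y-v=\sum_{i\notin I}y_i$ belong to $N_C(c)$.

Choose $e\in E$ with $\langle e,v\rangle\ge\|v\|/2$, and put
$$s:=\frac{\langle e,y\rangle}{\langle e,v\rangle},\qquad y':=y-sv.$$
Then $|s|\le2/\|v\|\le1/2$, $\|y'\|\le3$, and $y'\perp e$. The vector $y-2sv$ lies between $y-v$ and $y+v$, hence in $N_C(c)$. Since $y'=\frac12y+\frac12(y-2sv)$, we obtain
$$y'\in N_C(c),\qquad\langle y',c\rangle\ge\tfrac12\langle y,c\rangle.$$

Let $c'$ be the projection of $c$ onto $\{e\}^\perp$. Because $y'\perp e$, we have $y'\in N_{S_e}(c')$ and $\langle y',c'\rangle=\langle y',c\rangle$. Also $\|c'\|<\rho$. Therefore $g_{S_e}(\rho)\ge\langle y,c\rangle/6$, and Proposition 2 completes the proof. □

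### The main estimate

**Theorem 2 (integrability of the modulus).** *Suppose $\{C_1,\dots,C_m\}$ satisfies the standard constraint qualification with data $(z,\delta,\beta)$, and let $k:=\min\{\dim C,n-1\}$. Then:*

*(i) if $k\le1$, the collection is linearly regular;*

*(ii) if $k\ge2$, we have*
$$\Big(\int_\delta^\infty\Big(\frac{\kappa_z(\rho)}\rho\Big)^{k/2}\frac{d\rho}\rho\Big)^{2/k}\le3\cdot10^5\,\frac\beta\delta.$$

*Proof.* (i): Either $\dim C\le1$ or $\dim C=n=2$. Combine Theorem 1.(i) with Proposition 2 in the first case, and with Proposition 3 in the second.

(ii): Put $p:=k/2$. The constant function $\beta$ satisfies $[\beta]_{p,\delta}\le\beta/\delta$.

*Case 1:* $k=\dim C$. Proposition 2 and Theorem 1 yield $[\kappa_z]_{p,\delta}\le(1+2\cdot864)\beta/\delta$.

*Case 2:* $\dim C=n=2p+1$. By Proposition 2, $\kappa_z(\rho)\le3\beta\rho/\delta$ for $\rho\ge\delta$. Put $\psi(\rho):=\min\{8n,\rho/\delta\}$. Proposition 3 then gives
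$$\kappa_z(\rho)\le3\beta\psi(\rho)+\beta+\frac{12\beta}\delta\max_{e\in E}g_{S_e}(\rho),\quad\forall\rho\ge\delta.$$
Since $n\le3p$ and $p\ge1$,
$$[\psi]_{p,\delta}^p=\delta^{-p}\big(\ln(8n)+1/p\big)\le5p\,\delta^{-p}\le(5/\delta)^p.$$
Each $S_e$ has dimension at most $k$. Bounding the maximum of the $p$th powers by their sum, we get from Theorem 1 that
$$\big[\max_{e}g_{S_e}\big]_{p,\delta}\le3^{n/p}\cdot864\le27\cdot864.$$
Altogether, $[\kappa_z]_{p,\delta}\le(15+1+12\cdot27\cdot864)\beta/\delta<3\cdot10^5\beta/\delta$. □

**Corollary 1.** *In the setting of Theorem 2.(ii), let $M:=3\cdot10^5\beta/\delta$. Then:*

*(i) $\kappa_z(\rho)\le2M\rho$ for $\rho\ge\delta$, and $\kappa_z(\rho)/\rho\to0$ as $\rho\to+\infty$;*

*(ii) for each $\varepsilon>0$, the set $\{\rho\ge\delta:\kappa_z(\rho)\ge\varepsilon\rho\}$ has measure at most $(M/\varepsilon)^{k/2}$ with respect to $d\rho/\rho$;*

*(iii) $\liminf_{\rho\to+\infty}\kappa_z(\rho)(\ln\rho)^{2/k}/\rho=0$.*

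*Proof.* Let $p:=k/2$. By monotonicity of $\kappa_z$,
$$\kappa_z(\rho)/\rho\le p^{1/p}[\kappa_z]_{p,\rho}\le2[\kappa_z]_{p,\rho},$$
which proves (i). Item (ii) is Chebyshev's inequality. Item (iii) holds because $1/(\rho\ln\rho)$ is not integrable at infinity. □

*Remark 3.* These results apply to (1) in its original form. Suppose $\|P_C(x)-z\|<\rho$, and let $x_t:=(1-t)P_C(x)+tx$. For small $t>0$, we have $\|x_t-z\|<\rho$, $d(x_t,C)=t\,d(x,C)$ and $d(x_t,C_i)\le t\,d(x,C_i)$. Hence
$$d(x,C)\le\kappa_z\big(\|P_C(x)-z\|+1\big)\max_id(x,C_i),\quad\forall x\in X.$$
Moreover, $\kappa_{z'}(\rho)\le\kappa_z(\rho+\|z-z'\|)$ for $z'\in C$. So the convergence of the integral does not depend on the center.

## 4. Every admissible growth rate occurs

We cut caps of prescribed depths from a ball, and then turn the resulting nested bodies into a convex function. The use of nested bodies to build badly behaved convex functions follows [5]. Here the depths and the radii at which they take effect must both be controlled.

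### Cutting caps from a ball

**Proposition 4.** *Suppose $Y$ is a Euclidean space of dimension $\nu\ge1$. Then there is $\zeta>0$ with the following property. Let $(\varepsilon_j)_{j\ge1}$ be a finite or infinite sequence of positive reals with $\sum_j\varepsilon_j^{(\nu+1)/2}\le\zeta$. Starting from $L_0:=B_Y$, choose a point $R_ju_j$ of largest norm in $L_{j-1}$, where $R_j\ge0$ and $\|u_j\|=1$, and put*
$$b_j:=R_j-\varepsilon_j,\qquad L_j:=\{w\in L_{j-1}:\langle u_j,w\rangle\le b_j\}.$$
*Then the recursion is well defined, and $1/2\le b_j<R_j\le1$ for all $j$.*

*Proof.* Choose $\zeta\le4^{-(\nu+1)/2}$ with $3^\nu\zeta\le(1-(3/4)^\nu)\operatorname{vol}B_Y$. Then every $\varepsilon_j\le1/4$.

Assume the assertion holds for all $l<j$. If $w\in L_{l-1}\setminus L_l$, then $b_l<\langle u_l,w\rangle\le R_l$, and the component of $w$ orthogonal to $u_l$ has squared norm at most $R_l^2-b_l^2\le2\varepsilon_l$. Hence
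$$\operatorname{vol}(L_{l-1}\setminus L_l)\le\varepsilon_l\big(2\sqrt{2\varepsilon_l}\big)^{\nu-1}\le3^\nu\varepsilon_l^{(\nu+1)/2}.$$
Summation gives $\operatorname{vol}L_{j-1}\ge(3/4)^\nu\operatorname{vol}B_Y$. Since $L_{j-1}\subseteq R_jB_Y$, we get $R_j\ge3/4$ and $b_j\ge1/2$. □

### One inequality with prescribed error bound constant

**Proposition 5.** *Suppose $k\ge2$ and $\varphi$ is a growth function with $[\varphi]_{k/2,1}<+\infty$. Then there is a sublinear $\sqrt2$-Lipschitz function $h$ on $\mathbb R^k$ with the following property. Put $f:=h-1$ and $G:=\{x:f(x)\le0\}$. Let $\sigma(\rho)$ be the least $\sigma\ge1$ such that $d(x,G)\le\sigma f^+(x)$ whenever $\|x\|<\rho$. Then $\sigma\asymp\varphi$.*

*Proof.* Let $p:=k/2$ and $Y:=\mathbb R^{k-1}$. Write points of $\mathbb R^k$ as $x=(t,w)\in\mathbb R\times Y$.

*Step 1: the depths.* For $\Lambda\ge\varphi(1)$ and $j\ge1$, put
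$$\rho_j:=\sup\{\rho\ge1:\varphi(\rho)\le\Lambda4^j\}\in[1,+\infty].$$
This sequence is nondecreasing. By left-continuity, a number $\rho\ge1$ satisfies $\rho>\rho_j$ if and only if $\varphi(\rho)>\Lambda4^j$. Let $J:=\{j\ge1:\rho_j<+\infty\}$, which is a possibly empty initial segment of the positive integers. For $j\in J$, put $\varepsilon_j:=4^j/\rho_j$. Then
$$\sum_{j\in J}\varepsilon_j^p=p\int_1^\infty\sum_{j:\,\rho_j<\rho}4^{jp}\,\frac{d\rho}{\rho^{p+1}}\le2p\,\Lambda^{-p}[\varphi]_{p,1}^p.$$
Fix $\Lambda$ so large that Proposition 4 applies with $\nu=k-1$. Let $L_j,R_j,u_j,b_j$ be the objects it provides.

For $\rho\ge1$, let $j(\rho)$ be the largest $j\in J$ with $\rho_j<\rho$, or $0$ if there is none. With $j=j(\rho)$, we have
$$\rho\le\rho_{j+1},\qquad4^j\le\varphi(\rho)\le4\Lambda\cdot4^j.\tag{2}$$

*Step 2: the constraints.* Put $h_0(t,w):=\|w\|-t$, $\mu_0:=1$ and $G_0:=\{x:h_0(x)\le\mu_0\}$. For $j\in J$, define recursively
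$$h_j(t,w):=\langle u_j,w\rangle-b_jt,\qquad\mu_j:=\max\{h_j(x):x\in G_{j-1},\ \|x\|\le\rho_j\},$$
$$G_j:=\{x\in G_{j-1}:h_j(x)\le\mu_j\}.$$
We claim that
$$4^j/\sqrt2\le\mu_j\le2\cdot4^j.\tag{3}$$
This holds for $j=0$. Let $j\in J$, and assume it for all $l<j$.

For the lower bound, take $x:=t(1,R_ju_j)$ with $t:=\rho_j/\sqrt2$. Then $\|x\|\le\rho_j$. Since $R_ju_j\in L_{j-1}$, we have $h_l(x)\le0$ for all $l<j$. Hence $x\in G_{j-1}$, and $\mu_j\ge h_j(x)=t\varepsilon_j=4^j/\sqrt2$.

For the upper bound, take $x=(t,w)\in G_{j-1}$ with $\|x\|\le\rho_j$, and put $s:=t+4^j$. Then $\|w\|\le t+1<s$. For $1\le l<j$, we have $\mu_l\le4^j/2\le b_l4^j$, so
$$\langle u_l,w\rangle\le b_lt+\mu_l\le b_ls.$$
Thus $w/s\in L_{j-1}$ and $\langle u_j,w\rangle\le R_js$. This gives $h_j(x)\le\varepsilon_jt+R_j4^j\le2\cdot4^j$, and (3) follows.

Now define
$$h:=\sup_{l\in J\cup\{0\}}h_l/\mu_l.$$
Each $h_l$ is sublinear and $\sqrt2$-Lipschitz, and each $\mu_l\ge1$. So $h$ has the same two properties, and $G=\bigcap_lG_l$. For $j\in J\cup\{0\}$, the definition of the $\mu_l$ and induction on $l>j$ show that
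$$x\in G_j\ \text{ and }\ \|x\|\le\rho_{j+1}\quad\Longrightarrow\quad x\in G.\tag{4}$$

*Step 3: the upper estimate.* Fix $\rho\ge1$, let $j:=j(\rho)$, and suppose $\|x\|<\rho$. Since $0\in G_j$, we have $\|P_{G_j}(x)\|<\rho$. By (2) and (4), $d(x,G)=d(x,G_j)$.

Put $\theta:=4^{j+1}f^+(x)$. For $l\le j$, the inequalities $b_l\ge1/2$ and (3) yield
$$h_l\big(x+(\theta,0)\big)\le\mu_l\big(1+f^+(x)\big)-\theta/2\le\mu_l.$$
Hence $d(x,G)\le\theta$. By (2), $\sigma(\rho)\le4^{j+1}\le4\varphi(\rho)$.

*Step 4: the lower estimate.* Again let $j:=j(\rho)$. We show that $\sigma(\rho)\ge4^j/2$. This is clear if $j=0$.

Otherwise, let $c$ attain the maximum defining $\mu_j$. By (4), $c\in G$, and so $h(c)=1$. Since $\|c\|\le\rho_j<\rho$, there is $\theta>0$ such that $x:=(1+\theta)c$ has norm less than $\rho$. Then $f(x)=\theta$, while
$$d(x,G)\ge\frac{h_j(x)-\mu_j}{\sqrt2}=\frac{\theta\mu_j}{\sqrt2}\ge\frac{4^j}2\,\theta.$$
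By (2), we conclude that $\sigma(\rho)\ge\varphi(\rho)/(8\Lambda)$. □

### The classification

**Theorem 3 (exact growth of the modulus).** *Suppose $n\ge3$, $2\le q\le n$, and $k:=\min\{q,n-1\}$. For a growth function $\varphi$, the following are equivalent.*

*(i) $\displaystyle\int_1^\infty\Big(\frac{\varphi(\rho)}\rho\Big)^{k/2}\frac{d\rho}\rho<+\infty$.*

*(ii) Some pair $\{C_1,C_2\}$ in $X$ satisfies the standard constraint qualification, $\dim C=q$, and $\kappa_z\asymp\varphi$ for some $z\in C$.*

*(iii) Some finite collection in $X$ satisfies the standard constraint qualification, $\dim C=q$, and $\varphi=O(\kappa_z)$ for some $z\in C$.*

*In (ii), one may take $C_1$ to be a translate of a closed convex cone, and $C_2$ to be a subspace (if $q<n$) or a halfspace (if $q=n$).*

*Proof.* "(ii)⇒(iii)" is trivial. "(iii)⇒(i)" follows from Theorem 2 and Remark 3.

"(i)⇒(ii)": Take $f$, $G$ and $\sigma$ from Proposition 5. In $\mathbb R^k\times\mathbb R$, let
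$$C_1:=\{(x,s):f(x)\le s\},\qquad C_2:=\begin{cases}\mathbb R^k\times\{0\},&\text{if }q<n;\\ \mathbb R^k\times\,]-\infty,0],&\text{if }q=n.\end{cases}$$
The set $C_1$ is a translate of the cone $\operatorname{epi}h$. Since $f(0)=-1$, the point $z:=0$ lies in $\operatorname{int}C_1\cap C_2$. So the qualification holds, and $\dim C=q$.

We have $C\subseteq G\times\mathbb R$. For $\|x\|<\rho$, it follows that
$$d(x,G)\le d((x,0),C)\le\kappa_0(\rho)\,d((x,0),C_1)\le\kappa_0(\rho)f^+(x).$$
Thus $\sigma\le\kappa_0$.

Conversely, suppose $\|(x,s)\|<\rho$, and put $\tau:=\max_id((x,s),C_i)$. The function $(x,s)\mapsto f(x)-s$ is $\sqrt3$-Lipschitz and nonpositive on $C_1$. Hence $f(x)-s\le2\tau$. Since also $s\le\tau$, we get $d(x,G)\le3\sigma(\rho)\tau$.

Let $x':=P_G(x)$. If $q<n$, let $s':=0$. If $q=n$, let $s'$ be the point of $[f(x'),0]$ nearest to $s$. In both cases, $(x',s')\in C$ and $|s-s'|\le2\tau+2d(x,G)$. Therefore
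$$d((x,s),C)\le3d(x,G)+2\tau\le11\sigma(\rho)\tau.$$
This proves $\kappa_0\asymp\sigma\asymp\varphi$.

Finally, embed $\mathbb R^{k+1}$ isometrically in $X$. The qualification persists. The squared distances to $C_1$, $C_2$ and $C$ all increase by the squared distance to $\mathbb R^{k+1}$. Since $\kappa_0\ge1$, the modulus is unchanged. □

*Example 1.* For $a>0$, consider the growth function $\varphi(\rho):=\rho/(1+a^{-1}\ln\rho)^a$. For $n\ge3$, it is comparable to the modulus of a qualified collection in $\mathbb R^n$ if and only if $a>2/(n-1)$.

*Example 2.* If $k\ge2$, no fixed rate can replace $o(\rho)$ in Corollary 1.(i). Indeed, let $\omega$ be a positive function with $\omega(\rho)\to0$. Choose $1\le s_j\uparrow+\infty$ with $\omega(2s_j)\le4^{-j}$, and let $\varphi(\rho)$ be the largest of $1$ and the numbers $2^{-j}s_j$ with $s_j<\rho$. With $p:=k/2$,
$$[\varphi]_{p,1}^p\le\frac1p\Big(1+\sum_j2^{-jp}\Big)<+\infty.$$
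Theorem 3 gives a qualified pair with $\limsup_{\rho\to+\infty}\kappa_z(\rho)/(\rho\,\omega(\rho))=+\infty$.

## 5. Applications

### Constrained convex inequalities

For the systems considered next, the constant obtained in [3, Theorem 9] is quadratic in the radius. Robinson's argument [12] gives a linear one.

**Theorem 4.** *Suppose $C_0\subseteq X$ is closed and convex, $f_1,\dots,f_m$ are finite convex functions on $X$, and $z\in C_0$ satisfies $f_i(z)<0$ for all $i$. Let $C:=\{x\in C_0:f_i(x)\le0,\ \forall i\}$ and $q:=\dim C$. Let $\sigma(\rho)$ be the least $\sigma\ge1$ such that*
$$d(x,C)\le\sigma\max\{d(x,C_0),f_1^+(x),\dots,f_m^+(x)\}\quad\text{whenever }\|x-z\|<\rho.$$
*Then:*

*(i) if $q\le1$, the function $\sigma$ is bounded;*

*(ii) if $q\ge2$, we have $[\sigma]_{q/2,1}<+\infty$ and $\sigma(\rho)=o(\rho)$;*

*(iii) if $q\ge2$, every growth function $\varphi$ with $[\varphi]_{q/2,1}<+\infty$ satisfies $\varphi\asymp\sigma$ for some such system with $m=1$ and $C_0=X=\mathbb R^q$.*

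*Proof.* Assume $z=0$. Put $f:=\max_if_i$, $\theta:=-f(0)>0$ and $D:=\{x:f(x)\le0\}$. Choose $\delta>0$ with $\delta B_X\subseteq D$.

Let $x\notin C$, let $\tau$ be the maximum in the statement, and put $\eta:=\tau(1/\theta+1/\delta)$. Convexity of $f$ gives $x\in(1+\tau/\theta)D$. Hence
$$x':=P_{C_0}(x)\in x+\tau B_X\subseteq(1+\eta)D.$$
Also $x'\in C_0\subseteq(1+\eta)C_0$, so $x'\in(1+\eta)C$. The last line of the proof of Proposition 2 now yields
$$\sigma(\rho)\le1+(1/\theta+1/\delta)\,g_C(\rho).$$
Items (i) and (ii) follow from Theorem 1, with $o(\rho)$ obtained by monotonicity as in Corollary 1. Item (iii) is Proposition 5. □

### Collections without a constraint qualification

Suppose only that $z\in C=\bigcap_iC_i$. The neighborhoods $C_i^\delta:=C_i+\delta B_X$ contain $B(z;\delta)$. So Proposition 2 gives them a regularity constant $O(1/\delta)$ on $B(z;1)$ as $\delta\downarrow0$. This rate is never attained either.

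**Theorem 5.** *Suppose $n\ge2$.*

*(i) Let $C_1,\dots,C_m\subseteq X$ be closed convex sets containing $z$. Then there is a nonincreasing function $\gamma$ on $]0,1]$ such that*
$$d\Big(x,\bigcap_iC_i^\delta\Big)\le\gamma(\delta)\max_id(x,C_i^\delta),\quad\forall x\in B(z;1),\ \forall\delta\in\,]0,1],\tag{5}$$
*and*
$$\Big(\int_0^1\big(\delta\gamma(\delta)\big)^{n/2}\frac{d\delta}\delta\Big)^{2/n}\le12\cdot10^5,\qquad\lim_{\delta\downarrow0}\delta\gamma(\delta)=0.$$

*(ii) Let $\varphi$ be a growth function with $[\varphi]_{n/2,1}<+\infty$. Then there are two closed convex sets containing $z:=0$, and a constant $a>0$, such that (5) forces $\gamma(\delta)\ge a\,\varphi(1/\delta)$ for all $\delta\in\,]0,1/10]$.*

*Proof.* (i): Assume $z=0$. In $X\times\mathbb R$, define the closed convex sets
$$K_i:=\operatorname{cl}\{(tx+b,t):t>0,\ x\in C_i,\ b\in B_X\}.$$
The section of $K_i$ at height $t>0$ is $tC_i+B_X$. Each $K_i$ contains $B_X\times[0,+\infty[$, so $(0,1)$ is a recession direction. The collection $\{K_1,\dots,K_m\}$ satisfies the standard constraint qualification with data $((0,1),1,1)$, and its effective dimension is $n$. Let $\hat\kappa$ be its modulus centered at $(0,1)$.

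Fix $\delta\in\,]0,1]$ and $x\in B_X$. Put $t:=1/\delta$ and $\tau:=\max_id(x,C_i^\delta)$. The point $(tx,t)$ is at distance less than $2t$ from $(0,1)$, and at distance at most $t\tau$ from each $K_i$. So some $(v,t')\in\bigcap_iK_i$ lies within $\Delta:=\hat\kappa(2t)\,t\tau$ of it. Moving along the recession direction, we may assume $t'\ge t$. Then $v/t'\in\bigcap_iC_i^\delta$, and
$$\|x-v/t'\|\le\frac{\|tx-v\|+(t'-t)\|x\|}{t'}\le\frac{2\Delta}t.$$
Hence (5) holds with $\gamma(\delta):=2\hat\kappa(2/\delta)$. With $\rho:=2/\delta$, we have $\delta\gamma(\delta)=4\hat\kappa(\rho)/\rho$. Apply Theorem 2 and Corollary 1.

(ii): Carry out the proof of Proposition 5 with $k=n$ and the growth function $\rho\mapsto\varphi(10\rho)$, and keep its notation. In $Y\times\mathbb R\cong X$, put
$$C_1:=\{(w,s):h(1,w)^+\le s\},\qquad C_2:=Y\times\,]-\infty,0].$$
Both sets contain $0$. Fix $\delta\in\,]0,1/10]$ and let $j:=j(1/(10\delta))$. By (2), it suffices to show that $\gamma(\delta)\ge4^j/4$. If $j=0$, this holds because the point $(0,1)\notin C_2^\delta$ forces $\gamma(\delta)\ge1$.

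Suppose $j\ge1$. Then $4^j\delta<\varepsilon_j/10$. Put $x:=(R_ju_j,0)\in C_2\cap B_X$.

For $l<j$, we have $h_l(1,R_ju_j)\le0$. Next, $b_iu_i\in L_i$, so $R_{i+1}\ge b_i$ whenever $i,i+1\in J$. For $l\ge j$ in $J$, this and (3) give
$$h_l(1,R_ju_j)\le R_j-b_l\le\sum_{i=j}^l\varepsilon_i\le\frac43\cdot\frac{4^l}{\rho_j}\le\frac{2\mu_l}{\rho_j}.$$
Hence $\max_id(x,C_i^\delta)\le2/\rho_j$.

Now let $(w,s)\in C_1^\delta\cap C_2^\delta$. Then $s\le\delta$, and $(w,s)$ is within $\delta$ of some $(w',s')\in C_1$. Thus $h(1,w')\le2\delta$, and
$$\langle u_j,w\rangle\le b_j+2\delta\mu_j+\delta\le b_j+5\cdot4^j\delta\le R_j-\varepsilon_j/2.$$
So $d(x,C_1^\delta\cap C_2^\delta)\ge\varepsilon_j/2$. Therefore (5) implies $\gamma(\delta)\ge\varepsilon_j\rho_j/4=4^j/4$. □
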